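# A Short Proof of the Regret Bound for Posted-Price Procurement with BP-UCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many workers does a requester lose by learning the right price instead of knowing it? Singla and Krause answered this question with a logarithmic regret bound for their posted price mechanism BP-UCB. We give a short proof of that bound, with the same constants. The proof compares the mechanism with the fixed price on the same sequence of workers. One deterministic inequality then accounts for the budget, and Hoeffding's inequality accounts for learning.

The original paper defines regret against the expected utility of the optimal fixed price $p^*$, and equates that utility with $B/p^*$, where $B$ is the budget. The two quantities differ, so we treat both. Against the expected utility, we prove the bound for all parameters. Against $B/p^*$, we prove it outside a restricted range of parameters. Inside that range we show that it can be false, and we supply the missing term.

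**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Budgeted procurement, posted prices, upper confidence bounds, coupling

## 1. INTRODUCTION

A requester with budget $B$ meets $N$ workers in turn and offers each a price for one task. Low offers are refused, while high offers leave less money for later workers. The mechanism BP-UCB of Singla and Krause [11] learns a price from these answers. Their main result, Theorem 2 of [11], bounds its regret.

**The original analysis.** The proof in [11] uses six lemmas. It expresses the utility as a sum over a random number of rounds, bounds the expectation of that number, and passes to an auxiliary mechanism with one more price. It then counts suboptimal offers, in four cases for the low prices and by a separate argument for the high ones.

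**Comparison on the same workers.** Suppose the mechanism never runs short of money. Then it hires every worker who would accept $p^*$, except those whose cost its offer failed to cover. Suppose instead that it does run short. Then it has hired about $B/p^*$ workers, unless it often paid well above $p^*$. Both statements hold for every sequence of costs, so we never need to know how long the mechanism runs.

### 1.1 Our Results

We derive the bound of [11] from two lemmas. Lemma 1 is the observation above. Lemma 2 counts low and high offers by one optimism argument. There is no random horizon, no additional price and no case analysis on the position of the best grid price. The only external result used is Hoeffding's inequality.

Theorem 1(a) gives the bound for every instance when the benchmark is the expected utility of posting $p^*$. Theorem 1(b) gives it for the larger benchmark $B/p^*$ under any one of three conditions. One of these is $N=B/c_{\min}$, the default setting in the experiments of [11]. Another holds for all large budgets once the price grid is fixed. For this larger benchmark the unrestricted statement is false (Proposition 1), but it becomes true after adding a term that depends only on the grid.

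## 2. RELATED WORK

**Multi-armed bandits.** The confidence bounds of BP-UCB are those of UCB1 [1], and Lemma 2 adapts the argument given there. Indexing the offers of a price by its sample count and summing the tail probabilities is also standard; see [8, Chapter 8].

**Pricing with limited resources.** The closest method is that of [2], which analyzes a capped index for a seller by letting the algorithm continue after its supply is gone. We borrow this device. In [2], realized sales and revenue are then controlled by further concentration bounds, which our comparison with the fixed price makes unnecessary. [12] couples a budgeted UCB algorithm with its benchmark in ad allocation. [3] places procurement in the general model of bandits with knapsacks, for which [4, 9] prove logarithmic bounds, and [7] proposes another posted price mechanism for crowdsourcing. These results concern other algorithms. We know of no earlier proof of the BP-UCB bound besides that in [11].

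**Deterministic benchmarks.** A fixed price can fall short of its deterministic approximation by a square-root term. This is familiar from [5] and [2, Claim 3.2], and it is the effect behind our counterexample. The quadratic inequality used for Theorem 1(b) is a weak form of the mean–variance bound of [10].

## 3. PROBLEM STATEMENT

**The requester and workers.** The costs $c^0,\dots,c^{N-1}$ are i.i.d. with CDF $F$ on $[c_{\min},c_{\max}]\subset(0,1]$. We assume $N\ge B/c_{\min}$, as in [11], and $B\ge c_{\min}$, since otherwise nobody can be hired. Worker $t$ accepts the offer $p^t$, and is paid that amount, exactly when $c^t\le p^t$. The utility $U$ is the number of workers hired.

**Optimal benchmarks.** The optimal price is the point where the curves $F(p)$ and $B/(Np)$ cross:

$$p^*=\min\{p\in[c_{\min},c_{\max}] : F(p)\ge B/(Np)\},\qquad F^*=F(p^*).$$

The minimum exists because $F$ is right-continuous and $F(c_{\max})=1$. This price maximizes $\min\{F(p),B/(Np)\}$: the first entry is at most $B/(Np^*)$ to the left of $p^*$, and the second is at most $B/(Np^*)$ to the right. We allow $F$ to have atoms. Write

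$$m=B/p^*,\qquad n=B/c_{\min},\qquad Y=\#\{t:c^t\le p^*\}.$$

**Utility and regret.** Posting $p^*$ until the money or the workers run out hires $\min\{Y,\lfloor m\rfloor\}$ workers. The two readings of the regret in [11] are therefore

$$R=\mathbb E\min\{Y,\lfloor m\rfloor\}-\mathbb E U,\qquad \overline R=m-\mathbb E U.$$

They satisfy $R\le\overline R\le m$.

## 4. MECHANISM

We recall BP-UCB, describe the run on which we analyze it, and state the bounds.

### 4.1 BP-UCB for the posted price model

Fix $\alpha\in(0,1]$, and let $K$ be the least integer with $(1+\alpha)^Kc_{\min}\ge c_{\max}$. The prices, or arms, are $p_i=(1+\alpha)^ic_{\min}$ for $0\le i<K$, and $p_K=c_{\max}$. Let $N_i^t$ count the offers of $p_i$ before round $t$, and let $F_i^t$ be the fraction of them that were accepted. Define

$$\widetilde F_i^t=F_i^t+\sqrt{\frac{2\ln t}{N_i^t}},\qquad \widetilde V_i^t=\min\Big\{\widetilde F_i^t,\frac{B}{Np_i}\Big\},$$

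with $\widetilde F_i^t=+\infty$ when $N_i^t=0$.

> **Mechanism 1: BP-UCB [11].** Start at $t=0$. While $t<N$ and the remaining budget $B^t$ exceeds $c_{\min}$, offer the price that maximizes $\widetilde V_i^t$ among those with $p_i\le B^t$. Ties go to the lowest price.

### 4.2 Methodology

**The free run.** The index $\widetilde V_i^t$ depends on the initial budget and not on what remains of it. We may therefore offer the price of largest index to each of the same $N$ workers, with the same rule for ties, whether or not it is affordable. We call this the *free run*, in contrast to the *real run* of Mechanism 1. Unless stated otherwise, offers and indices below belong to the free run. The utility $U$ always belongs to the real run.

**Additional notation.** Following [11], put $F_i=F(p_i)$ and $V_i=\min\{F_i,B/(Np_i)\}$. Let $i'$ maximize $V_i$, and set $\Delta_i=V_{i'}-V_i$.

Let $h$ be the least index with $p_h\ge p^*$. The spacing of the grid gives

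$$p^*\le p_h\le(1+\alpha)p^*,\qquad \ln(p^*/c_{\min})\le\alpha h.\tag{1}$$

The definition and optimality of $p^*$ give, for $i<h$,

$$V_i=F_i,\qquad \Delta_i\le F^*-F_i,\qquad \Delta_i\le n/N\le1.\tag{2}$$

### 4.3 Performance Analysis

**Components of the regret.** Two counts in the free run control the loss:

$$W=\#\{t:p^t<c^t\le p^*\},\qquad D=\#\{t:p^t>p_h\}.$$

**Lemma 1.** *For every sequence of costs,*

$$U\ \ge\ \min\Big\{Y,\frac{m}{1+\alpha}\Big\}-\underbrace{W}_{\text{low offers}}-\underbrace{D\Big(\frac{c_{\max}}{p^*}-1\Big)}_{\text{high offers}}-1.$$

Appendix A.1 contains the argument.

**Regret bounds for BP-UCB.** The right-hand side of Theorem 2 of [11] is $\alpha B/p^*+Q$, where

$$Q=\sum_{i:p_i<p^*}\Big(\frac{8\ln(B/c_{\min})}{\Delta_i^2}+\frac{\pi^2}{3}+1\Big)(F^*-F_i)+\sum_{i:p_i>p^*}\frac{\pi^2(p_iF_i-p^*F^*)}{6p^*}+\frac{c_{\min}}{p^*}.$$

All terms are nonnegative. A term of the first sum with $\Delta_i=0$ is read as $+\infty$.

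**Theorem 1.** *BP-UCB has the following guarantees.*

*(a) On every instance, $R<\alpha B/p^*+Q$.*

*(b) We also have $\overline R<\alpha B/p^*+Q$ if*

$$N=B/c_{\min},\qquad\text{or}\qquad p^*\ge1.1\,c_{\min},\qquad\text{or}\qquad B\ge p^*/\alpha^3.$$

*On every instance, $\overline R<\alpha B/p^*+Q+1/(2\alpha)$.*

We prove this in Appendix A.2.

**Limits of the benchmark $B/p^*$.** The last term in part (b) cannot always be removed.

**Proposition 1.** *Fix any $c_{\min}<c_{\max}$. There are a constant $\gamma>0$ and a sequence of instances, with continuous $F$, $B\to\infty$ and $\alpha\to0$, on which $\overline R\ge\alpha B/p^*+Q+\gamma/\alpha$.*

The construction, in Appendix A.3, is not needed for Theorem 1. The term is lost in Lemma 3 of [11]. The proof of that lemma bounds the expected expenditure from below by $B-c_{\min}$, although only runs that end for lack of money need spend that much.

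## 5. CONCLUSIONS AND FUTURE WORK

Once BP-UCB and the fixed price face the same workers, the budget enters through one counting inequality, and what remains is a bandit argument with a fixed horizon. The comparison also separates the cost of learning from the fluctuation of $Y$, which the fixed price suffers too. Lemma 1 uses the fact that all tasks have equal value. It would be useful to find a similar inequality for workers of different values.

## APPENDIX

## A. PROOFS

### A.1 Components of the regret

**Proof of Lemma 1.** The two runs agree as long as the remaining budget $B^t$ exceeds the free offer $p^t$. Indeed, in such a round $B^t>c_{\min}$ and the price of largest index is affordable. If this holds in all $N$ rounds, then $U=\#\{t:c^t\le p^t\}\ge Y-W$.

Otherwise, take the first round $t$ with $B^t\le p^t$. The payments made before it, together with $p^t$, add up to at least $B$. There are at most $U+1$ of these amounts. At most $D$ of them exceed $p_h$, and none exceeds $c_{\max}$. Hence

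$$B\le(U+1)p_h+D(c_{\max}-p_h).$$

Dividing by $p_h$ and using (1) gives $U\ge m/(1+\alpha)-D(c_{\max}/p^*-1)-1$. ∎

### A.2 Regret bounds for BP-UCB

We use Hoeffding's inequality [6]: if $\bar X$ is the average of $s$ independent Bernoulli($\mu$) variables and $\varepsilon\ge0$, then $\mathbb P(\bar X\ge\mu+\varepsilon)$ and $\mathbb P(\bar X\le\mu-\varepsilon)$ are each at most $e^{-2s\varepsilon^2}$. Let $N_i$ be the total number of offers of $p_i$ in the free run.

**Lemma 2.** *We have $\mathbb ED\le\pi^2/6$. For every $i<h$ with $\Delta_i>0$,*

$$\mathbb EN_i\le\frac{4\ln N+1}{\Delta_i^2}+\frac{\pi^2}{6}+1.$$

**Proof.** Each offer is chosen before the worker's cost is drawn. So the successive answers to $p_j$, continued by fresh draws after the run ends, are i.i.d. Bernoulli($F_j$). Let $\bar X_{j,s}$ be the average of the first $s$ of them.

Say that arm $j$ is *underestimated* in round $t$ if $\widetilde F_j^t<F_j$. This requires $\bar X_{j,s}<F_j-\sqrt{2\ln t/s}$ for some $1\le s\le t$. The expected number of rounds in which a given arm is underestimated is thus at most $\sum_{t\ge1}t\cdot t^{-4}<\pi^2/6$.

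We have $F_h\ge F^*\ge B/(Np_h)$. When $h$ is not underestimated, its index therefore equals $B/(Np_h)$, which exceeds the index of every higher price. This proves the bound on $\mathbb ED$.

Now suppose that $p_i$, with $i<h$, is offered in a round where $i'$ is not underestimated. Then

$$\widetilde F_i^t\ge\widetilde V_i^t\ge\widetilde V_{i'}^t\ge V_{i'}=F_i+\Delta_i.$$

So $s=N_i^t$ is either $0$ or satisfies

$$\bar X_{i,s}-F_i\ge\Delta_i-\sqrt{2\ln N/s}.\tag{3}$$

For fixed $s$ with $s\Delta_i^2\ge4\ln N$, Hoeffding's inequality and $2(x-y)^2\ge x^2-2y^2$ bound the probability of (3) by $N^4e^{-s\Delta_i^2}$. The expected number of $s\ge1$ satisfying (3) is therefore at most

$$\int_0^\infty\min\{1,N^4e^{-s\Delta_i^2}\}\,ds=\frac{4\ln N+1}{\Delta_i^2}.$$

Distinct offers of $p_i$ have distinct values of $s$. Adding $1$ for $s=0$, and $\pi^2/6$ for the rounds in which $i'$ is underestimated, gives the claim. ∎

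**Proof of Theorem 1.** We may assume $Q<m$, since $R\le\overline R\le m$. In particular, $\Delta_i>0$ for all $i<h$. If $h\ge1$, this assumption also forces $N<n^2/8$. Otherwise (2) would give $(F^*-F_0)/\Delta_0^2\ge N/n\ge n/8$, and so

$$Q\ge n\ln n+\frac{c_{\min}}{p^*}\ge n-1+\frac{c_{\min}}{p^*}\ge \frac{n\,c_{\min}}{p^*}=m.$$

Thus $4\ln N+1\le8\ln n-7$ whenever $h\ge1$.

We now compare the three losses in Lemma 1 with the three parts of $Q$.

- Since $c^t$ is independent of $p^t$, we have $\mathbb EW=\sum_{i<h}(F^*-F_i)\,\mathbb EN_i$. By (2), $(F^*-F_i)/\Delta_i^2\ge1$. Lemma 2 therefore bounds $\mathbb EW$ by the first sum in $Q$ minus $7h$.
- The quantity $(c_{\max}/p^*-1)\,\mathbb ED$ is zero if $p^*=c_{\max}$. Otherwise Lemma 2 bounds it by the term $i=K$ of the second sum, because $F_K=1\ge F^*$.
- We have $1\le c_{\min}/p^*+h$, because $h=0$ means $p^*=c_{\min}$.

Put $a=\alpha m/(1+\alpha)$. Taking expectations in Lemma 1 yields

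$$\mathbb EU\ge\mathbb E\min\{Y,m-a\}-Q+6h.\tag{4}$$

*Part (a).* Since $\min\{Y,\lfloor m\rfloor\}\le\min\{Y,m-a\}+a$, inequality (4) gives $R\le a+Q<\alpha m+Q$.

*Part (b).* Since $F^*\ge m/N$, the variable $Y$ stochastically dominates $Z\sim\mathrm{Bin}(N,m/N)$. For all real $x$ we have $\max\{x,a\}\le a+x^2/(4a)$, so

$$m-\mathbb E\min\{Y,m-a\}\le\mathbb E\max\{m-Z,a\}\le a+\frac{m(1-m/N)}{4a}.$$

As $\alpha\le1$, we have $\alpha m/2\le a\le\alpha m-\alpha^2m/2$. Together with (4), this gives

$$\overline R\le\alpha m+Q+\frac{1-m/N-12\alpha h-\alpha^3m}{2\alpha}.$$

The numerator is always less than $1$, and it is negative if $\alpha^3m\ge1$. By (1), it is negative under the other two conditions as well. If $p^*\ge1.1\,c_{\min}$, then $12\alpha h\ge12\ln1.1>1$. If $N=n$, then $1-m/N=1-c_{\min}/p^*\le\ln(p^*/c_{\min})\le\alpha h$. ∎

### A.3 Limits of the benchmark $B/p^*$

**Proof of Proposition 1.** Fix an integer $k\ge2$ and let the integer $m$ tend to infinity. Set

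$$\alpha=\frac1{k\sqrt m},\qquad B=mp_1,\qquad N=k^2m.$$

Then $N\ge(1+\alpha)m=B/c_{\min}$. Let $F(p_0)=0$ and $F(p_K)=1$, let $F=1/k^2$ on $[p_1,p_{K-1}]$, and interpolate linearly on the two remaining intervals. Then $p^*=p_1$, $h=1$ and $\Delta_0=F^*=1/k^2$.

In what follows, implied constants depend only on $c_{\min}$ and $c_{\max}$. The first sum in $Q$ is a single term of size $O(k^2\ln m)$. The second has $O(k\sqrt m)$ terms of size $O(1/k^2)$ and a last term of size $O(1)$. Hence

$$\alpha m+Q=O\big(\sqrt m/k+k^2\ln m\big).$$

We can therefore fix $k$ so that $\alpha m+Q\le\sqrt m/12$ for all large $m$.

Let $D'$ count the offers above $p_1$ in the real run. The price $p_1$ is affordable whenever a higher one is, so the argument for $D$ in Lemma 2 also gives $\mathbb ED'\le\pi^2/6$. Almost surely nobody accepts $p_0$, so $U\le m$. A worker whose cost exceeds $p^*$ can be hired only by an offer above $p_1$, so $U\le Y+D'$. It follows that

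$$\overline R\ge\mathbb E\max\{m-Y,0\}-\pi^2/6.$$

Here $Y$ is binomial with mean $m$ and variance $m(1-k^{-2})\ge3m/4$. By the central limit theorem,

$$\liminf_{m\to\infty}\frac{\overline R}{\sqrt m}\ge\sqrt{\frac3{8\pi}}>\frac13.$$

For large $m$ we obtain $\overline R-\alpha m-Q\ge\sqrt m/4=1/(4k\alpha)$. ∎

## B. REFERENCES

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[2] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. In *EC*, 2012. Full version: arXiv:1108.4142.

[3] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013. Full version: arXiv:1305.2545.

[4] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[5] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020, 1994.

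[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *IJCAI*, pages 228–234, 2017.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. arXiv:2002.00253, 2020.

[10] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

[11] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, pages 1167–1178, 2013.

[12] A. Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.
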